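# EDGE: Slopes on a Right-Censored Covariate under Arbitrarily Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trials in early Huntington disease need outcomes that change quickly as participants near Stage 1. The rate of change is the slope of a regression on time to Stage 1, a covariate that is right-censored when participants leave the study. Current estimators rest on competing conditional independence assumptions about study exit, and they can disagree even in sign. We show that the slope is identified without any of these assumptions. Exit may depend jointly on the outcome and on the unobserved time, and follow-up may be short. The regression curve and the distribution of an independent additive error may both be unknown. We only require that participants about to reach Stage 1 rarely leave first. We introduce an estimator, EDGE, and determine minimax rates. The direction of change is learned at rate $n^{-1/3}$. The rate for the slope is $n^{-1/7}$ under Laplace errors, $(\log n)^{-3/2}$ under normal errors, and $(\log n)^{-1}$ over all errors with bounded variance. The normal rate does not improve when one of the two leading censoring assumptions is known to hold, but not which one.

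## 1 Introduction

A trial that intervenes before Stage 1 of Huntington disease needs an endpoint that changes measurably during that period. Candidate endpoints are compared by regressing an outcome $Y$ on time to Stage 1, $X$. A participant who exits at time $C$ contributes $(Y,W,\Delta)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$. Han et al. (2026) found that, in the PREDICT-HD study, different treatments of this censoring give opposite signs for the same cognitive score. Can the data settle such a disagreement?

Existing estimators settle it by assumption. Within a stratum of baseline covariates, SPARCC (Lee et al., 2026) assumes $C\perp(X,Y)$. SPIRE (Zhang et al., 2025) lets exit depend on time to Stage 1 and assumes $C\perp Y\mid X$, which also justifies the complete case estimator. SPYCE (Han et al., 2026) lets exit depend on the outcome and assumes $C\perp X\mid Y$, together with a common support for $X$ and $C$. Each is robust to misspecified nuisance models only while its own independence assumption holds. All three assumptions can fail at once. If cognitive and motor symptoms both drive exit, then exit depends on the cognitive score directly, and on $X$ through the motor symptoms.

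Survival analysis gives little reason to expect that the assumptions can be dropped. Without restrictions on dependence, the distribution of a censored time is not identified (Tsiatis, 1975). Positive results restrict the joint distribution of $X$ and $C$ through structural models, copulas, or excluded covariates (Heckman and Honoré, 1989; Czado and Van Keilegom, 2023; Tedesco, 2026). Shih et al. (2026) identify ratios of covariate effects on a dependently censored response. Ma et al. (2024) obtain consistency, at logarithmic rates, for normal responses that are missing not at random.

We show that a censored *covariate* needs no model for the dependence. Participants who reach Stage 1 soon after entry have had little time to leave, so they reveal the error distribution and the initial event rate. Baseline outcomes are observed for everyone, so deconvolution reveals how many participants lie just short of Stage 1 on the outcome scale. The slope converts one scale into the other. Identification from short durations goes back to Heckman and Honoré (1989). The closest argument we know is that of Caetano et al. (2025), who recover a derivative in a bunching design as a ratio of boundary densities, one obtained by deconvolution.

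Beyond identification, we characterize the information that follow-up retains under arbitrary dependence, for general outcome models. This leads to the matching upper and lower bounds in Table 1. Our estimator, EDGE (Early-event Deconvolution under General Exit), attains all three logarithmic rates without knowing the error distribution.

**Table 1.** Minimax rates under arbitrarily dependent censoring.

| Target | Errors | Rate | Theorems |
|---|---|---|---|
| Sign of the slope (detection threshold) | normal or unknown | $n^{-1/3}$ | 6 |
| Slope | Laplace | $n^{-1/7}$ | 5 |
| Slope | logistic, or Student $t_\nu$ with $\nu>2$ | $(\log n)^{-2}$ | 3, 4 |
| Slope | normal | $(\log n)^{-3/2}$ | 3, 4, 7 |
| Slope | unknown, bounded variance | $(\log n)^{-1}$ | 3, 4 |

## 2 EDGE: an Estimator without a Censoring Model

### 2.1 Model Framework and Identifiability

We observe $n$ independent copies of $(Y,W,\Delta)$ from one stratum of baseline covariates. We assume $X>0$ and

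$$Y=\beta\psi(X)+\varepsilon,\qquad \varepsilon\perp X,\qquad \varepsilon\sim F. \tag{1}$$

The distribution $F$ is unknown and absorbs the intercept. The curve $\psi$ is unknown, with $\psi(x)/x\to1$ as $x\downarrow0$ and $\inf_{x\ge t}\psi(x)>0$ for every $t>0$. Thus $\beta$ is the slope at Stage 1. The *linear model* is the case $\psi(x)=x$. With normal errors, it is the model that Han et al. (2026) fit in each risk group.

Write $U=\beta\psi(X)$ and $H(t)=P(X\le t)$. We use two conditions.

- **(I1)** $H(t)>0$ for all $t>0$, and $\liminf_{t\downarrow0}H(ct)/H(t)>1$ for every $c>1$.
- **(I2)** $P(C<X\mid X\le t)\to0$ as $t\downarrow0$.

Condition (I1) holds if the density of $X$ is bounded away from zero and infinity near the origin. Condition (I2) holds if the hazard of $C$ given $(X,Y)$ is bounded near the origin, however it depends on $X$ and $Y$.

**Theorem 1 (Identifiability).** *Under (1), (I1) and (I2), the distribution of $(Y,W,\Delta)$ determines $\beta$, $F$ and the distribution of $U$. In the linear model with $\beta\ne0$, it determines the joint distribution of $(X,Y)$.*

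The proof is in Section A.1. No support condition is needed. In the linear model with $\beta\ne0$, even the probability of reaching Stage 1 by a time beyond the end of follow-up is identified, given $Y$.

Condition (I2) cannot simply be deleted. For $\beta=1,2$, let $q_\beta$ be the density of $(X,Y)$ in the linear model with standard normal errors and $X$ exponential with rate $\beta$. Set $C=\infty$ with probability $\min(q_1,q_2)/q_\beta$, and $C=0$ otherwise. The two observed distributions coincide.

### 2.2 Building Blocks of EDGE

Identification uses the marginal distribution of $Y$ and the events near time zero. The next theorem shows that, locally, nothing else is available. It does not assume (1).

Let $q_0,q_1$ be densities of $(X,Y)$ with respect to $dx\,\nu(dy)$. Let $p_0,p_1$ be their $Y$-marginals, and put $\ell=\log(q_1/q_0)$. Call a censoring mechanism *regular* if $C\le1$ and the hazard of $C$ given $(X,Y)$ is at most 2 on $[0,1)$. Write $d_H^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$ for the squared Hellinger distance between the resulting observed distributions.

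**Theorem 2 (Information Retained by Follow-up).** *Fix $K\ge1$ and put $c=1/(80K^2)$. Suppose that, for $0\le x\le1$ and all $y$ in a set $\mathcal Y$,*

$$K^{-1}\le\frac{q_0(x,y)}{q_0(0,y)}\le K,\qquad q_0(0,y)\le K\int_1^\infty q_0(u,y)\,du,$$

$$|p_1(y)-p_0(y)|\le c\,p_0(y),\qquad |\ell(0,y)|\le c,\qquad |\ell(x,y)-\ell(0,y)|\le cx.$$

*Define*

$$J=\int_{\mathcal Y}\left\{\frac{(p_1-p_0)^2}{p_0}+|\ell(0,y)|^3q_0(0,y)\right\}d\nu,\qquad \tau=\int_{\mathcal Y^c}(p_0+p_1)\,d\nu.$$

*There is a constant $K'$, depending only on $K$, such that every pair of regular mechanisms has $d_H^2\ge J/K'$, and some pair has $d_H^2\le K'J+\tau$.*

The proof is in Section A.2. Differences in the outcome marginal enter quadratically, differences at time zero enter cubically, and censoring can hide all other small differences.

Theorem 2 also shows that a linear mean alone does not identify the slope. Let $Y$ be binary with $E(Y\mid X)=1/4+\beta X$, where $\beta=1/4$ and $X$ is uniform on $(0,2)$. Perturb the density of $X$ smoothly, changing its mean but not its value at zero. Adjust $\beta$ to preserve $\beta EX$. Then $J=\tau=0$.

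For rates, fix $B\ge2$ and put $t_0=1/(2B)$. Let $\mathcal P_B$ contain the distributions satisfying (1) and the following conditions.

- **(C1)** On $[0,t_0]$, $X$ has a density between $1/B$ and $B$.
- **(C2)** $|\psi(x)-x|\le Bx^2$ for $x\le t_0$, and $\psi(x)\ge t_0/2$ for $x>t_0$.
- **(C3)** The function $\pi(X,Y)=P(C<X\mid X,Y)$ satisfies $E(\pi^2\mid X=x)\le B^2x^2$ for $x\le t_0$.
- **(C4)** $|\beta|\le B$, $E\psi(X)^2\le B^2$ and $\operatorname{var}(\varepsilon)\le B^2$.

Only (C3) concerns censoring. It holds whenever the exit hazard is at most $B$ on $[0,t_0]$. For large $B$, it also covers the truncated normal exit model fitted by Han et al. (2026), whose conditional density is at most a multiple of $1+|y|$.

Call a participant *early* if $\Delta=1$ and $W\le h$, where $h=n^{-1/3}$. Let $\bar Y$ and $\hat\phi_Y$ be the mean and empirical characteristic function of all outcomes. Let $\bar Y_0$ and $\hat\phi_0$ be those of the early outcomes. Put

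$$\hat D=\bar Y-\bar Y_0,$$

and let $\hat s\in\{-1,1\}$ be its sign, with $\hat s=1$ at zero.

### 2.3 EDGE and Its Rate of Convergence

Let $T=n^{1/16}$ and $\Lambda=\log T$. The usable frequencies extend to

$$\hat\Omega=\sup\{\Omega\le T:\ |\hat\phi_0(\omega)|\ge1/T\text{ for }|\omega|\le\Omega\}.$$

Let $\kappa(v)\propto\{\sin(\sqrt v/8)/\sqrt v\}^8$, an entire function normalized to be a density on $(0,\infty)$. Define

$$G(u)=\int_{\hat\Omega u(\hat\Omega u+\Lambda)}^\infty\kappa(v)\,dv,\qquad G^*(\omega)=\frac1{2\pi}\int G(u)e^{-i\omega u}\,du.$$

We estimate $EG(|U|)$ by deconvolution and match it to the observed event times:

$$\hat M=\int_{-\hat\Omega}^{\hat\Omega}G^*(\omega)\frac{\hat\phi_Y(\hat s\omega)}{\hat\phi_0(\hat s\omega)}\,d\omega,\qquad
\hat b=\inf\Big\{b\ge0:\ \frac1n\sum_{i=1}^n\Delta_iG(bW_i)\le\hat M\Big\}. \tag{2}$$

EDGE is $\hat\beta=\hat s\hat b$. We set it to zero if there are no early participants or the set in (2) is empty.

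Dividing by an estimated error transform follows Neumann (1997) and Johannes (2009). The function $G$ resembles the transform of a Kaiser window. It uses only frequencies up to $\hat\Omega$, yet on the positive axis it is narrower than an ordinary kernel by a factor of order $\log n$. In exchange it is large on the negative axis, where $|U|$ has no mass. Meister (2007) also uses support restrictions to improve deconvolution.

Writing $\phi_F$ for the characteristic function of $F$, define

$$\Omega_n(F)=\sup\{\Omega\le T:\ |\phi_F(\omega)|\ge2/T\text{ for }|\omega|\le\Omega\},$$

$$r_n(F)=\frac1{\Omega_n(F)\log n},\qquad \hat r=\frac1{\hat\Omega\log n}.$$

**Theorem 3 (Uniform Consistency and Adaptation).** *There is a constant $\Gamma$, depending only on $B$, such that*

$$\inf_{P\in\mathcal P_B}P\big\{|\hat\beta-\beta|\le\Gamma\hat r\le\Gamma r_n(F)\big\}\to1.$$

*Moreover, $r_n(F)\le B/\log n$ throughout $\mathcal P_B$ for large $n$.*

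The proof is in Section A.4. EDGE can also protect an efficient estimator at no asymptotic cost.

**Corollary 1 (Safeguarding an Existing Estimator).** *For any estimator $\tilde\beta$, let $\beta^\dagger$ be the point of $[\hat\beta-2\Gamma\hat r,\hat\beta+2\Gamma\hat r]$ nearest to $\tilde\beta$. Then $|\beta^\dagger-\beta|\le3\Gamma r_n(F)$ with probability tending to one, uniformly over $\mathcal P_B$. At any member of $\mathcal P_B$ where $\tilde\beta$ is $n^{1/2}$-consistent, $P(\beta^\dagger=\tilde\beta)\to1$.*

This follows from Theorem 3 and $\hat r\ge n^{-1/16}/\log n$. Applied to SPYCE, it preserves efficiency wherever SPYCE is efficient. It remains consistent when both nuisance models, normality and conditional independence all fail.

**Remark 1 (Continuous Baseline Covariates).** Add a term $\theta^\top Z$ to (1), with $Z$ bounded and $\varepsilon\perp(X,Z)$. Assume (C3) for $\pi=P(C<X\mid X,Y,Z)$, and that $\operatorname{cov}(Z\mid X\le h)$ is uniformly positive definite. By the density bound in Lemma A.1, applied to $(X,Y,Z)$, least squares among early participants gives $\hat\theta-\theta=O_p(n^{-1/3})$. Replacing $Y$ by $Y-\hat\theta^\top Z$ therefore preserves the estimates of that lemma, and hence Theorem 3.

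## 3 Optimal Rates under Various Error Distributions

### 3.1 Supersmooth and Unknown Errors

As in ordinary deconvolution (Fan, 1991), the decay of $\phi_F$ governs the difficulty. Let $\mathcal P_B(F)$ contain the linear models in $\mathcal P_B$ with error distribution $F$.

**Theorem 4 (Minimax Optimality).** *Let $F$ be standard normal, or let it have finite variance and a positive density $f$ with $\log f$ Lipschitz. Suppose $|\phi_F(\omega)|\le c_1e^{-c_2|\omega|^\gamma}$ for some $c_1,c_2,\gamma>0$, or that $\phi_F$ has compact support, in which case put $\gamma=\infty$. For sufficiently large $B$ there is $c_3>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P_B(F)}P\big\{|\tilde\beta-\beta|\ge c_3(\log n)^{-1-1/\gamma}\big\}\ge\tfrac12.$$

The proof is in Section A.5. If $|\phi_F|$ has a lower bound of the same form, Theorem 3 attains this rate. This covers normal errors ($\gamma=2$) and logistic and Student errors ($\gamma=1$). In these cases, knowing $F$ and $\psi$ does not improve the rate.

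The convolution of the logistic density with the density proportional to $(\sin y/y)^4$ satisfies the conditions with $\gamma=\infty$. Hence the minimax rate over all of $\mathcal P_B$ is exactly $1/\log n$ for large $B$.

### 3.2 Laplace Errors

When $|\phi_F|$ is bounded below by a negative power of $1+|\omega|$, Theorem 3 gives a polynomial rate, although its exponent is not optimized. For Laplace errors we obtain the exact exponent.

**Theorem 5 (A Sharp Polynomial Rate).** *Consider the linear models in $\mathcal P_B$ with $|\beta|\ge1/B$ and Laplace errors of unknown location and unknown scale at least $1/B$. Some estimator has error $O_p(n^{-1/7})$ uniformly over this class. For sufficiently large $B$ there is $c_4>0$ such that, for large $n$, every estimator has error at least $c_4n^{-1/7}$ with probability at least $1/4$ somewhere in the class.*

The proof is in Section A.6.

## 4 Resolving Contradictory Results

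### 4.1 Direction of Change and Ranking of Outcomes

A disagreement about sign needs no deconvolution. It suffices to compare early participants with the whole sample.

**Theorem 6 (Direction of Change).** *Let $D=\beta E\psi(X)$.*

1. *Uniformly over $\mathcal P_B$, $\hat D-D=O_p(n^{-1/3})$ and $E\psi(X)$ is bounded away from zero. Hence $\hat s$ is the sign of $\beta$ with probability tending to one whenever $n^{1/3}|\beta|\to\infty$.*
2. *Fix $P\in\mathcal P_B$ with $\operatorname{var}(\varepsilon)>0$, and use a window $h$ with $nh\to\infty$ and $nh^3\to0$. If the $m$ early outcomes have standard deviation $\hat\sigma$, then $\sqrt m(\hat D-D)/\hat\sigma\to N(0,1)$ in distribution.*
3. *There is $c_5>0$ such that, for large $n$, every rule gives the wrong sign with probability at least $1/4$ at some normal linear model in $\mathcal P_B$ with $|\beta|=c_5n^{-1/3}$.*

The proof is in Section A.7.

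Now consider several outcomes that share $\psi$, as they do in the linear model, with exit depending on all of them and on $X$. The factor $E\psi(X)$ is common to the outcomes. Thus $\hat D_j/\hat D_k$ estimates $\beta_j/\beta_k$ at rate $n^{-1/3}$ when $\beta_k\ne0$. Under finite fourth moments, Lemma A.1 gives the same rate for positive error standard deviations $\sigma_j$. The ranking of endpoints by $|\beta_j|/\sigma_j$ is therefore available at the cube-root rate. So are ratios of required sample sizes, in any design where these are proportional to $(\sigma_j/\beta_j)^2$.

### 4.2 Size of the Slope

One might hope for a much better rate by assuming that either SPYCE's or SPIRE's independence condition holds. This does not help.

**Theorem 7 (Limits of Robustness across Censoring Assumptions).** *For every integer $s\ge1$ and sufficiently large $B$, there are two sequences of linear models in $\mathcal P_B$, with standard normal errors, such that:*

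1. *the first satisfies $C\perp X\mid Y$, with a common conditional support for $X$ and $C$, and the second satisfies $C\perp Y\mid X$;*
2. *the densities of $X$ have $s$ uniformly bounded derivatives on $[0,\infty)$;*
3. *the difference between the slopes is of exact order $(\log n)^{-3s/2}$;*
4. *the total variation distance between the observed samples of size $n$ tends to zero.*

The proof is in Section A.8. With $s=1$, the union of the two models has the same minimax rate as arbitrary dependence, and EDGE attains it. Larger $s$ shows that no finite smoothness of the density of $X$ permits a polynomial rate. Under normal errors, resolving a slope discrepancy $\delta$ in the worst case requires $\log n$ of order $\delta^{-2/3}$.

## 5 Discussion

Conditional independence is not needed to identify a slope on a right-censored covariate. Without it, the direction of change and the ranking of endpoints can still be learned at the cube-root rate. What the assumption buys is precision about the absolute slope, and under normal errors the gain is from a logarithmic rate to $n^{-1/2}$.

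These results have limits. The absolute slope relies on the independence of the error in (1). Early event times must be recorded accurately, which argues for frequent visits soon after entry. The constants in EDGE were chosen for the proofs, and we have run no simulations or data analysis. At the sample size of PREDICT-HD, the comparison of means in Theorem 6 is likely to be more useful than deconvolution.

# Supplementary Materials

## A Technical Proofs

Let $N(t)=P(\Delta=1,W\le t)$, with empirical version $\hat N$. The symbol $\lesssim$ hides constants depending only on the fixed quantities in each statement.

Lower bounds use Le Cam's two-point inequality. Any test between two samples has maximal error probability at least $(1-\mathrm{TV})/2$, and $\mathrm{TV}\le\sqrt n\,d_H$ for samples of size $n$.

### A.1 Proof of Theorem 1

By (I2), $N(t)/H(t)\to1$ as $t\downarrow0$. Also, the distributions of $Y$ given $\{\Delta=1,W\le t\}$ and given $\{X\le t\}$ have total variation distance tending to zero. The latter converges weakly to $F$, so $F$ is identified.

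Since $\psi(X)>0$, the difference $E\arctan Y-\int\arctan\,dF$ has the sign of $\beta$ and vanishes exactly when $\beta=0$. After reflecting $Y$ if necessary, it remains to compare two models with the same observed distribution and $\beta,\tilde\beta>0$.

We have $\phi_U\phi_F=\phi_{\tilde U}\phi_F$, and $\phi_F\ne0$ near zero. So $\phi_U-\phi_{\tilde U}$ vanishes on an interval. Because $U,\tilde U\ge0$, this difference is holomorphic in the upper half-plane and continuous on its closure. Schwarz reflection and the identity theorem show that it vanishes everywhere. Hence $U$ and $\tilde U$ have the same distribution.

Suppose $\tilde\beta>c^3\beta$ for some $c>1$. For small $u$, the conditions on the curves give

$$H\Big(\frac u{c\beta}\Big)\le P(U\le u)=P(\tilde U\le u)\le\tilde H\Big(\frac{cu}{\tilde\beta}\Big)\le\tilde H\Big(\frac u{c^2\beta}\Big).$$

Since $\tilde H\sim N\sim H$ at zero, this contradicts (I1). By symmetry, $\tilde\beta=\beta$. In the linear model $X=U/\beta$, which gives the last claim. ∎

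### A.2 Proof of Theorem 2

Fix $y\in\mathcal Y$ and suppress it. Write $d=|\ell(0,y)|$, $q=q_0(0,y)$ and $R_j=\int_1^\infty q_j\,dx$. Then $q\le KR_0$ and $R_0\le p_0\le(1+K^2)R_0$. Let $n_j(x)$ be the density of uncensored observations.

**Lower bound.** A regular mechanism has $e^{-2x}\le n_j/q_j\le1$ on $[0,1]$. Thus, for $x\le d/6$,

$$|\log(n_1/n_0)|\ge d-3x\ge d/2.$$

It follows that $\int(\sqrt{n_1}-\sqrt{n_0})^2dx\gtrsim qd^3$. Passing to the marginal of $Y$ also gives $d_H^2\gtrsim\int_{\mathcal Y}(p_1-p_0)^2/p_0\,d\nu$. Together these give $d_H^2\gtrsim J$.

**Upper bound.** Let $\mu$ be the distribution of the minimum of 1 and a standard exponential variable. Under $q_0$, draw $C$ from $\mu$ independently of $(X,Y)$. Do the same under $q_1$ outside $\mathcal Y$. That region contributes at most $\tau$ to $d_H^2$.

For $y\in\mathcal Y$ and $x\le1$, give $C$ under $q_1$ the time-constant hazard $\lambda(x)$ on $[0,1)$, where $\lambda(x)-1$ is $\ell(x,y)/x$ clipped to $[-2c,2c]$. Then

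$$|\log(n_1/n_0)|=(|\ell|-2cx)_+\le(d-cx)_+.$$

Uncensored observations therefore contribute $\lesssim qd^3$. Moreover, $e=\int_0^1(n_1-n_0)\,dx$ satisfies

$$|e|\le Kqd^2/c\le K^2cR_0.$$

Participants with $x\le1$ produce censored observations with densities

$$g_0(t)=\int_t^1q_0e^{-t}\,dx,\qquad g_1(t)=\int_t^1q_1\lambda e^{-\lambda t}\,dx.$$

The logarithm of the ratio of the integrands is at most $8c$ in absolute value. Hence $|g_1-g_0|\le16cK^2R_0e^{-t}$.

We use participants with $x>1$ to cancel this difference. Put $z=p_1-p_0-e$, so that $|z|\le3cK^2R_0$, and define

$$\mu_1=(R_0+z)\mu+(g_0-g_1)\,dt.$$

Since $\int g_j=p_j-R_j-\int n_j$, the total mass of $\mu_1$ is $R_1$. Also

$$|d\mu_1/d\mu-R_0|\le19cK^2R_0\le R_0/4.$$

Thus $\mu_1/R_1$ is a probability distribution with hazard at most $5/3$ on $[0,1)$. Use it for $C$ when $x>1$.

The censored parts of the two observed distributions are now $R_0\mu+g_0\,dt$ and $R_0\mu+g_0\,dt+z\mu$. Their squared Hellinger distance is at most

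$$z^2/R_0\lesssim(p_1-p_0)^2/p_0+qd^3.$$

Integrating over $\mathcal Y$ completes the proof. ∎

### A.3 Lemmas for the Upper Bounds

**Lemma A.1 (Early Participants).** *Let $P\in\mathcal P_B$ and $h\le t_0$. The distribution of $(X,Y)$ among early participants has a density $w\le2$ with respect to its distribution given $X\le h$, and*

$$E\{(w-1)^2\mid X\le h\}\le4B^2h^2.$$

*For $h=n^{-1/3}$, uniformly over $\mathcal P_B$,*

$$|\bar Y_0-E\varepsilon|+|\hat D-D|=O_p(n^{-1/3}),\qquad
\sup_{|\omega|\le T}\big(|\hat\phi_0-\phi_F|+|\hat\phi_Y-\phi_Y|\big)=O_p(Tn^{-1/3}).$$

*If the fourth central moment of $\varepsilon$ is bounded, the early sample variance is $\operatorname{var}(\varepsilon)+O_p(n^{-1/3})$.*

*Proof.* We have $w=(1-\pi)/\{1-E(\pi\mid X\le h)\}$. Condition (C3) and $Bh\le1/2$ give both bounds on $w$. They also show, with (C1), that $N$ has density at least $1/(2B)$ on $[0,t_0]$. So the number $m$ of early participants is at least $nh/(4B)$ with probability tending to one.

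All remaining claims are invariant under shifts of $Y$, so assume $E\varepsilon=0$. Given $X\le h$, the error has distribution $F$ and $|Y-\varepsilon|\le2Bh$. By Cauchy–Schwarz, the early mean has bias $\lesssim h$, and the early characteristic function has bias $\lesssim(1+|\omega|)h$.

Given which participants are early, their outcomes are independent with bounded second moment. The mean therefore has standard deviation $\lesssim m^{-1/2}$. The centered empirical characteristic function vanishes at zero, and its derivative has second moment $\lesssim1/m$ at each frequency. Integrating the derivative bounds its expected supremum on $[-T,T]$ by a multiple of $T/\sqrt m$.

The full sample is treated in the same way, with $m=n$ and no bias. Applying the argument for the mean to $Y^2$ gives the last claim. ∎

**Lemma A.2 (Matching the Two Scales).** *Fix $a\ge1$. On $[0,\infty)$, let $G$ be the survival function of a continuous variable $V>0$ with*

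$$EV^2\le ar^2,\qquad P(r/a\le V\le r)\ge1/a.$$

*Put $M(b)=EG\{b\psi(X)\}$, and suppose that*

$$|\hat M-M(|\beta|)|+\sup_t|\hat N(t)-N(t)|\le ar^2.$$

*For $r$ small enough, $\hat b$ in (2) satisfies $\big|\hat b-|\beta|\big|\lesssim r$. All constants depend only on $a$ and $B$.*

*Proof.* Let $H_\psi(t)=P\{\psi(X)\le t\}$. For $t<t_0/4$, (C2) gives

$$H(t-Bt^2)\le H_\psi(t)\le H(t+4Bt^2),$$

while (C1) and (C3) give $0\le H(t)-N(t)\le B^2t^2$. Hence $|H_\psi(t)-N(t)|\lesssim t^2$. This bound is trivial for larger $t$.

For $b>0$, put $A(b)=E\{\Delta G(bW)\}$. Averaging over $V$, we have $A(b)=EN(V/b)$ and $M(b)=EH_\psi(V/b)$. Thus

$$|A(b)-M(b)|\le a_1r^2/b^2.$$

The lower bound on the density of $N$ gives, for $r/t_0\le b<b'$,

$$A(b)-A(b')\ge a_2r(b'-b)/(bb').$$

Here $a_1,a_2>0$ are constants. The empirical version $\hat A$ is nonincreasing and satisfies $|\hat A-A|\le\sup|\hat N-N|$.

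Choose $L\ge1/t_0$ with $a_2L/2-a_1>aB^2$, and suppose $2Lr\le B$. Put $b_0=|\beta|$ and $b_1=\max(b_0,2Lr)\le B$. Since $M$ is nonincreasing,

$$A(b_1+Lr)\le M(b_1)-(a_2L/2-a_1)r^2/b_1^2<M(b_0)-ar^2.$$

Therefore $\hat b\le b_1+Lr\le b_0+3Lr$. If $b_0\ge2Lr$, the same inequalities give $A(b_0-Lr)>M(b_0)+ar^2$, so $\hat b\ge b_0-Lr$. Otherwise $\hat b\ge0>b_0-2Lr$. ∎

### A.4 Proof of Theorem 3

Put $\zeta=n^{-1/3}\log n$. By Lemma A.1 and the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold with probability tending to one, uniformly:

$$|\hat D-D|\le\zeta,\qquad \sup|\hat N-N|\le\zeta,\qquad \sup_{|\omega|\le T}\big(|\hat\phi_0-\phi_F|+|\hat\phi_Y-\phi_Y|\big)\le T\zeta.$$

We argue deterministically on this event for large $n$, holding $\Omega=\hat\Omega$ and $G$ fixed in expectations.

Since $T\zeta\le1/T$, we have $\Omega\ge\Omega_n(F)$. Since $|\phi_F(\omega)|\ge1-B^2\omega^2/2$, we have $\Omega_n(F)\ge1/B$. Put $r=1/(\Omega\Lambda)=16\hat r$. Then $1/(T\Lambda)\le r\le B/\Lambda$.

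**The transform of $G$.** The entire function $\bar\kappa(v)=1-\int_0^v\kappa$ satisfies

$$|\bar\kappa(v)|\lesssim(1+|v|)e^{\sqrt{|v|}}\quad(v\in\mathbb C),\qquad \bar\kappa(v)\lesssim(1+v)^{-3}\quad(v\ge0).$$

So $G(u)=\bar\kappa\{\Omega u(\Omega u+\Lambda)\}$ has exponential type at most $\Omega$. For real $u$, the argument of $\bar\kappa$ is negative only on an interval of length $\Lambda/\Omega$, where it is at least $-\Lambda^2/4$. Hence $G$ is bounded on the real line, and

$$\|G\|_1\lesssim\Lambda^3e^{\Lambda/2}/\Omega\lesssim T/\Omega.$$

By the Paley–Wiener theorem, $G^*$ vanishes outside $[-\Omega,\Omega]$. It follows that $\|G^*\|_1\lesssim T$ and $M(|\beta|)=\int G^*\phi_{|U|}$.

**The error in $\hat M$.** Since $\phi_Y=\phi_U\phi_F$ and $|\hat\phi_0|\ge1/T$ on $[-\Omega,\Omega]$, we have

$$|\hat\phi_Y/\hat\phi_0-\phi_U|\le T^2\zeta$$

on that interval. If $\hat s\beta\ge0$, then $\phi_U(\hat s\omega)=\phi_{|U|}(\omega)$. Otherwise $E|U|=|D|\le\zeta$, and these two functions differ by at most $2T\zeta$. In both cases,

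$$|\hat M-M(|\beta|)|\lesssim T^3\zeta=o(r^2),$$

because $T^5\Lambda^2\zeta\le n^{-1/48}(\log n)^3\to0$.

**The error in $\hat\beta$.** Let $V_0$ have density $\kappa$, and define $V>0$ by $\Omega V(\Omega V+\Lambda)=V_0$. Then $V$ has survival function $G$. We have $V\le rV_0$ always, and $V\ge rV_0/2$ when $V_0\le1$. Since $EV_0^2<\infty$ and $P(1/2\le V_0\le1)>0$, Lemma A.2 gives $\big|\hat b-|\beta|\big|\lesssim r$.

Finally, (C1) and (C2) give $E\psi(X)\ge t_0^2/(4B)$. A wrong sign therefore implies $|\beta|\lesssim\zeta=o(r)$. Hence $|\hat\beta-\beta|\lesssim r$. ∎

### A.5 Proof of Theorem 4

We use a perturbation built from the Laguerre polynomial $L_k$. Related constructions appear in Polyanskiy and Wu (2019). For $k\ge1$ and $\Omega\ge3$, let

$$\rho(x)=e^{-\Omega x}L_k(\Omega x),\qquad x\ge0.$$

The generalized Laguerre polynomials satisfy $(e^{-x}L_k^{(j)})'=-e^{-x}L_k^{(j+1)}$ and $|L_k^{(j)}(x)|\le\binom{k+j}{j}e^{x/2}$ (Abramowitz and Stegun, 1964, 22.14.13). The Laplace transform of $e^{-x}L_k(x)$ is $p^k/(1+p)^{k+1}$. Consequently $\rho(0)=1$, $\int\rho=0$, and

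$$|\rho^{(j)}(x)|\le\{(k+j)\Omega\}^je^{-\Omega x/2},\qquad
\Big|\int_0^\infty e^{i\omega x}\rho(x)\,dx\Big|=\frac{|\omega|^k}{(\omega^2+\Omega^2)^{(k+1)/2}}. \tag{3}$$

For a small constant $a>0$, take $0<\delta\le a/(k\Omega)$ and $b=1-\delta$, and put

$$\eta(x)=be^{-bx}+\delta\rho(x).$$

By (3), $\eta$ is a positive density with $\eta(0)=1$ and $|(\log\eta)'+1|\lesssim a$. Compare

$$q_0(x,y)=e^{-x}f(y-x),\qquad q_1(x,y)=\eta(x)f(y-bx). \tag{4}$$

The slopes differ by $\delta$. The marginals satisfy

$$p_1-p_0=\delta v,\qquad v(y)=\int_0^\infty\rho(x)f(y-bx)\,dx,\qquad |v|\le p_0/b.$$

If $\log f$ is Lipschitz, the two conditions on $q_0$ in Theorem 2 hold for all $y$, with $K$ depending only on $f$. Also $\ell(0,y)=0$ and $|\ell(x,y)|\lesssim ax$. For small $a$, that theorem supplies regular mechanisms with

$$d_H^2\lesssim\delta^2\int v^2/p_0\lesssim\|v\|_1. \tag{5}$$

Both models belong to $\mathcal P_B(F)$ for large $B$.

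Choose $k=\lceil A\log n\rceil$ and $\Omega=A(\log n)^{1/\gamma}$, with $A$ a large constant. The transform in (3) is at most $2^{-k/2}$ for $|\omega|\le\Omega$, and at most 1 everywhere. Plancherel's identity gives

$$\|v\|_2^2+\|v'\|_2^2\lesssim2^{-k}+\int_{|\omega|>\Omega}(1+\omega^2)|\phi_F|^2\,d\omega\lesssim n^{-6}.$$

Since $\int(1+y^2)(f+|f'|)<\infty$, we also have $\int y^2(|v|+|v'|)\lesssim1$. Splitting the integrals at $|y|=n$ yields

$$\|v\|_1+\|v'\|_1\lesssim n^{1/2}n^{-3}+n^{-2}\lesssim n^{-2}. \tag{6}$$

The bound (6) holds for normal $f$ as well.

Take $\delta=a/(k\Omega)\asymp(\log n)^{-1-1/\gamma}$. In the Lipschitz case, (5) and (6) give $nd_H^2\to0$, and Le Cam's inequality completes the proof. The normal case follows from Theorem 7 with $s=1$. ∎

### A.6 Proof of Theorem 5

**Upper bound.** Let the errors have location $\alpha$ and scale $\sigma$. From the first half of the sample, obtain $\hat s$, the early mean $\hat\alpha$, and half the early variance, $\hat\sigma^2$. By Lemma A.1, $\hat\alpha$ and $\hat\sigma^2$ have errors $O_p(n^{-1/3})$, and $\hat s$ is correct with probability tending to one. By symmetry, assume $\beta>0$ and $\hat s=1$.

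Let $r=n^{-1/7}$ and $G(u)=G_0(u/r)$. Here $G_0$ is smooth and nonincreasing, equals 1 on $(-\infty,1/2]$, and vanishes on $[1,\infty)$. Let $\hat M$ be the average over the second half of

$$(G-\hat\sigma^2G'')\{\hat s(Y_i-\hat\alpha)\},$$

and define $\hat b$ by (2).

The Laplace density satisfies $E(G-\sigma^2G'')(u+\varepsilon-\alpha)=G(u)$. Given the first half, $\hat M$ therefore has mean

$$EG(U+\alpha-\hat\alpha)+(\sigma^2-\hat\sigma^2)EG''(Y-\hat\alpha).$$

The density of $U$ is bounded near zero, so the first term is $M(\beta)+O_p(n^{-1/3})$. The density of $Y$ is bounded and Lipschitz, so $|EG''(Y-\hat\alpha)|\lesssim\|G'\|_1=1$. The conditional variance is $\lesssim r^{-3}/n=r^4$. Since $n^{-1/3}\le r^2$, we obtain $\hat M-M(\beta)=O_p(r^2)$. Lemma A.2 gives $\hat s\hat b-\beta=O_p(r)$.

**Lower bound.** Use (4) with $f(y)=e^{-|y|}/2$, $k=2$, $\Omega=n^{1/7}$ and $\delta=a/(2\Omega)$. Then $\rho=\Omega^{-2}g''$, where

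$$g(x)=\tfrac12(\Omega x)^2e^{-\Omega x}I(x>0).$$

In the distributional sense, $f-f''$ is the unit mass at zero. Two integrations by parts give

$$v(y)=\frac{b^2}{\Omega^2}\left\{\int g(x)f(y-bx)\,dx-\frac{g(y/b)}b\right\}.$$

The integral is $\lesssim f(y)/\Omega$. Also $p_0\ge f/2$ and $\int g(y/b)^2/f(y)\,dy\lesssim1/\Omega$. Thus $\int v^2/p_0\lesssim\Omega^{-5}$, and the first inequality in (5) gives $nd_H^2\lesssim a^2$. Choose $a$ so that $nd_H^2\le1/4$. ∎

### A.7 Proof of Theorem 6

Part 1 follows from Lemma A.1 and $E\psi(X)\ge t_0^2/(4B)$.

For part 2, we have $m\to\infty$ and $mh^2\to0$ in probability. By Lemma A.1, the distribution of an early error has squared Hellinger distance at most $4B^2h^2$ from $F$. Given $m$, the early errors are therefore within total variation $2Bh\sqrt m=o_p(1)$ of an independent sample from $F$. Early outcomes differ from their errors by at most $2Bh=o_p(m^{-1/2})$. Also $\sqrt m(\bar Y-EY)=o_p(1)$. The studentized central limit theorem gives the claim.

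For part 3, let $X$ be uniform on $(0,2)$ and $\xi$ be an independent standard normal variable. For $0<b\le1$, let $q_0$ and $q_1$ correspond to $Y=-b(X-1)+\xi$ and $Y=b(X-1)+\xi$. Then $p_0=p_1$ and $\ell(x,y)=2by(x-1)$.

The conditions of Theorem 2 hold with $K=3$ and $\mathcal Y=\{|y|\le c/(2b)\}$. We have $J\lesssim b^3$, and Markov's inequality for $|Y|^3$ gives $\tau\lesssim b^3$. Taking $b=c_5n^{-1/3}$ with $c_5$ small makes $nd_H^2\le1/4$. ∎

### A.8 Proof of Theorem 7

Use (4) with $f$ standard normal. Choose $k$ and $\Omega$ as for (6) with $\gamma=2$, and put $\delta=a(k\Omega)^{-s}$. Claim 3 is immediate, and (3) gives claim 2. Put $t_*=1/(8\delta)$ and

$$\mathcal R=\{(t,y):0\le t\le t_*,\ |y|\le t_*\}.$$

For model $j$, let $n_j(t,y)$ be the uncensored density and let $R_j(t,y)$ be the density of $\{W\ge t,\ Y\in dy\}$. The censored density is $-\partial_tR_j-n_j$.

**Exit driven by the outcome.** Under $q_0$, give $C$ the hazard

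$$1+\delta y-(1-b^2)t,$$

clipped to $[1/2,3/2]$. Then $C\perp X\mid Y$, and both variables have conditional support $[0,\infty)$. Clipping is inactive on $\mathcal R$, where

$$P(C\ge t\mid Y=y)=e^{-t}f(y-bt)/f(y-t).$$

The normal density satisfies

$$f(y-t-u)f(y-bt)/f(y-t)=e^{-\delta tu}f(y-bt-u).$$

Substituting $u=bw$, we obtain on $\mathcal R$

$$n_0=e^{-2t}f(y-bt),\qquad R_0=e^{-2t}\int_0^\infty g(t,w)f(y-bt-bw)\,dw,$$

where $g(t,w)=b\exp\{-b(1+\delta t)w\}$.

**Exit driven by time to Stage 1.** For $t\le\min(x,t_*)$, define

$$Q(t,x)=e^{-2t}\{g(t,x-t)+\delta\rho(x-t)\}.$$

Then $Q(0,x)=\eta(x)$ and $Q(t,t)=e^{-2t}$. With $w=x-t$,

$$-\partial_t\log Q=\frac{\{2-b(1+\delta t)+b\delta w\}g+\delta(2\rho+\rho')}{g+\delta\rho}.$$

Since $b(1+\delta t)\le9/8\le\Omega/2$, (3) gives $\delta(|\rho|+|\rho'|)\lesssim ag$. For small $a$, $Q$ is therefore positive and the displayed ratio lies in $[1/2,\,2+w]$.

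Under $q_1$, set $P(C\ge t\mid X=x,Y)=Q(t,x)/\eta(x)$, and use hazard 1 after $\min(x,t_*)$. This is a valid mechanism with $C\perp Y\mid X$. Both mechanisms have hazard at most 3 when $x\le1$, so both models lie in $\mathcal P_B$ for large $B$. This proves claim 1.

**Comparison.** On $\mathcal R$,

$$n_1=n_0,\qquad R_1-R_0=\delta e^{-2t}v(y-bt).$$

The censored densities thus differ by $\delta e^{-2t}(2v+bv')(y-bt)$. By (6), this difference has $L_1$ norm $O(n^{-2})$.

Under $q_0$, the probability that $(W,Y)\notin\mathcal R$ is at most

$$P(X>t_*/2)+P(|\varepsilon|>t_*/2)=o(n^{-1}),$$

because $t_*\gtrsim(\log n)^{3/2}$. The total variation distance for one observation is at most the sum of these two bounds, which is $o(n^{-1})$. Subadditivity over $n$ observations proves claim 4. ∎
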